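# Sharp Receptive-Field Thresholds for Extracting Continuous Latent States from Binary Images

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder that reads pixels returns a latent trajectory that jitters around a smooth one, and this jitter is noise for any differential equation fitted to it. Lipschitz filters are known to make the latent state of a linear convolutional encoder continuous as the pixel size $\delta$ tends to zero. We ask whether activation layers can reduce the jitter at finite resolution, and how large their receptive field $J$ must be to do so. For a translating smooth convex body of unknown shape, we determine the optimal root-mean-square jitter, up to constants, for every $J$. It is $\delta^{3/2}$ for $J\le\delta^{-1/4}$, it is $\delta J^{-2}$ for $\delta^{-1/4}\le J\le\delta^{-1/3}$, and it is $\delta^{5/3}$ for all larger $J$. Below the first threshold, no depth, width or activation improves on a linear ramp filter. At the second, one ReLU layer with two-tap filters is as accurate as any function of the image. The construction extends to rotating and deforming bodies.

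## 1 Introduction

Many physical systems are observed only through video. A common way to model them is to encode each frame and fit a differential equation to the latent states (Chen et al., 2022). This requires the latent state to follow the physical state smoothly, although every pixel switches abruptly.

Zhu, Pan and Li (2025) formalized this requirement as $\delta$-continuity. They proved it for planar rigid motion when the early filters of a convolutional encoder are Lipschitz. Their theorem concerns the limit $\delta\to0$, and their analysis leaves out activation layers as having little bearing on continuity. At a fixed resolution some jitter remains, which raises a question: *is a smooth linear filter the best way to suppress it, or can activation layers do better?*

We show that the answer depends on how far the activation layers can see. Our contributions are the following.

- We define the jitter of an encoder, a finite-resolution counterpart of $\delta$-continuity.
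- We determine the optimal jitter for every receptive field (Theorem 3.1). The lower bounds allow arbitrary weights, depth, width and latent dimension.
- We construct a one-hidden-layer network with jitter $O(\delta^{5/3})$, improving on the classical rate $\delta^{3/2}$ of the centroid.
- We extend the construction to rotations and non-rigid motions (Theorem 3.2).

### 1.1 Related works

**Aliasing in convolutional networks.** Strides and pointwise nonlinearities make features sensitive to small shifts, and smoothing is the usual remedy (Zhang, 2019; Karras et al., 2021). That work controls aliasing created inside the network. Ours is already present in the binary input.

**Position from binary images.** Kendall (1948) bounded the variance of the number of lattice points in a randomly placed oval. His argument gives the centroid a root-mean-square error $O(\delta^{3/2})$. This is the best earlier rate we know of for unknown shapes, and our linear upper bound is his argument. Klette and Žunić (1999) studied worst-case errors of moments, and Havelock (1989) studied known targets. The scale $\delta^{-1/3}$ is familiar from integer convex hulls (Bárány and Matoušek, 2005), whose mean-width deficit has order $\delta^{4/3}$ (Ngoc and Reitzner, 2020). The rate $\delta^{5/3}$ also occurs in estimating a convex area from about $\delta^{-2}$ Poisson points (Baldin and Reiß, 2016). That analysis uses independence, whereas a shifted grid has only two random parameters.

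**Local digital estimators.** Our encoders are local algorithms with position-dependent weights in the sense of Svane (2014), who studied bias for fixed windows. Kampf (2019) bounded the fluctuations of fixed-window surface area estimators by $O(\delta)$. Like him, we split the boundary according to its normal direction. Counting intercepts along lattice directions is the classical digital Crofton method; see Lehmann and Legland (2012). To our knowledge, the variance bound for a growing set of directions, the two thresholds and the matching lower bounds are new.

## 2 Extracting latent states using local encoders

We use the imaging model of Zhu, Pan and Li. Let $1/\delta$ be an integer. The image of a body $\Omega$ in the unit square is the set of active pixels

$$\mathbf I_\delta(\Omega)=\{x\in\mathbb Z^2:\ \delta(x+[0,1]^2)\cap\Omega\neq\emptyset\}.$$

We identify a set $X$ of pixels with its indicator function. An encoder is any map $\mathcal E$ from images to $\mathbb R^d$. It ignores pixels outside the frame.

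**Definition 2.1.** An encoder is *$J$-local* if it is a sum of functions, each depending only on the pixels in some $J\times J$ window.

Any convolutional network with total receptive field $J$, followed by any affine map, is $J$-local. Its channels, strides and activations are unrestricted. The linear networks analyzed by Zhu, Pan and Li are $1$-local, whatever their filter sizes. Every encoder is $(1/\delta)$-local.

## 3 Jitter-optimal encoders

### 3.1 Mathematical formulation

Fix $0<\rho_1<\rho_2\le1/16$. Let $\mathcal K$ consist of the convex bodies in $\{|y|\le 1/8\}$ whose support function $h$ is $C^2$ and whose radius of curvature $h+h''$ lies in $[\rho_1,\rho_2]$. The state is a translation $z\in\mathcal Z=[1/4,3/4]^2$.

Fix a constant $\Lambda$, sufficiently large in terms of $\rho_1,\rho_2$. A *chart* is a $C^2$ map $g:\mathcal Z\to\mathbb R^d$ with

$$|g(z)-g(z')|\ge|z-z'|,\qquad \|Dg\|\le\Lambda,\qquad\|D^2g\|\le\Lambda .$$

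The first condition rules out a collapsed latent space. If $\dot z=f(z)$ with $f$ bounded and Lipschitz, then $g(z)$ follows the vector field $(Dg\,f)\circ g^{-1}$, whose Lipschitz constant is bounded independently of $\delta$. Charts are therefore ideal latent states.

**Definition 3.1.** The *jitter* of $\mathcal E$ on $\Omega$ is

$$\operatorname{jit}(\mathcal E,\Omega)=\inf_{g\text{ chart}}\Big(\int_{\mathcal Z}|\mathcal E(\mathbf I_\delta(\Omega+z))-g(z)|^2\,dz\Big)^{1/2}.$$

The optimal jitter is

$$\varepsilon(\delta,J)=\inf_{d}\ \inf_{\mathcal E\ J\text{-local}}\ \sup_{\Omega\in\mathcal K}\ \operatorname{jit}(\mathcal E,\Omega).$$

One encoder must serve all shapes. The chart may depend arbitrarily on the shape and on $\delta$, so smooth bias is not penalized.

### 3.2 Why small receptive fields fail

We first give a heuristic. Measure lengths in pixels and let $R=1/\delta$. As a disc rises by one pixel, a new top row grows unevenly to length about $\sqrt R$. A suitably scaled pixel sum thus fluctuates by $\sqrt R$ while drifting by $R$ per pixel of motion. The position error is $R^{-1/2}$.

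An activation allows us to count lines instead of pixels. For a primitive vector $v\in\mathbb Z^2$, the feature $\operatorname{ReLU}(X(x)-X(x+v))$ fires once on each occupied lattice line parallel to $v$. The index of the extreme line fluctuates by $1$ and drifts by $|v|$. If the errors in the roughly $J^2$ available directions are orthogonal, their combination has position error $J/J^3=J^{-2}$.

Line counting therefore wins only when $J>R^{1/4}$. Beyond $J=R^{1/3}$, several extreme lines can cross the body without meeting a lattice point in it, and the gain stops.

### 3.3 Quantifying the jitter of local encoders

The main theorem shows that these two mechanisms are optimal. Its proof is in the Appendix.

**Theorem 3.1.** *For all sufficiently small $\delta$ and all integers $1\le J\le1/\delta$,*

$$\varepsilon(\delta,J)\asymp\begin{cases}\delta^{3/2},& J\le\delta^{-1/4},\\[2pt] \delta J^{-2},&\delta^{-1/4}\le J\le\delta^{-1/3},\\[2pt] \delta^{5/3},& J\ge\delta^{-1/3}.\end{cases}$$

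*The constants depend only on $\rho_1,\rho_2,\Lambda$. The upper bounds hold with $d=2$ and affine charts. The lower bounds use only bodies within Hausdorff distance $\delta$ of a fixed disc.*

For more general motion, let $\mathcal Y$ be a compact smooth submanifold of a Euclidean space. Let $\Omega_y\in\mathcal K$, $y\in\mathcal Y$, have support functions that are $C^\infty$ jointly in $y$ and the direction. Call the family *identifiable* if the map from $(z,y)$ to the support function of $\Omega_y+z$ is injective and has injective differential. The rotations of a smooth body without rotational symmetry are an example. Deformations and projected three-dimensional motions are also allowed when they meet these conditions.

**Theorem 3.2.** *For an identifiable family there are $d$ and $C$ with the following property. For small $\delta$ and $J\ge\delta^{-1/4}$, there are a $J$-local encoder $\mathcal E$ and a map $g:\mathcal Z\times\mathcal Y\to\mathbb R^d$ that does not decrease distances and has $C^2$ norm at most $C$, such that*

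$$\sup_{y\in\mathcal Y}\big\|\mathcal E(\mathbf I_\delta(\Omega_y+\cdot))-g(\cdot,y)\big\|_{L^2(\mathcal Z)}\le C(\delta J^{-2}+\delta^{5/3}).$$

*The pointwise error is at most $C\delta$, so the latent states are also $\delta$-continuous.*

### 3.4 Method to attain the optimal jitter

For $J\le\delta^{-1/4}$ we use the ramp filter

$$\mathcal E(X)=\kappa\,\delta^3\sum_x x\,X(x),\tag{1}$$

where $\kappa$ is a large constant. In particular, a Lipschitz filter is optimal among linear encoders.

For larger $J$, put $M=\min\{J-1,(\rho_1/(16\delta))^{1/3}\}$. Let $\mathcal P$ be the set of primitive $v\in\mathbb Z^2$ with $M/2\le|v|\le M$. We discard directions that are too close to simple rational ones. For a large constant $A$, set

$$\omega(v)=\sum_{\xi\in\mathbb Z^2,\ |\xi|\le M,\ \xi\cdot v\ne0}\frac{M}{|\xi|\,(\xi\cdot v)^2},\qquad \mathcal A=\{v\in\mathcal P:\omega(v)\le A\}.$$

With $n_v$ a unit normal to $v$, the encoder is

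$$\mathcal E(X)=\frac{\kappa\,\delta^2}{M^3}\sum_{v\in\mathcal A}n_v\sum_x(n_v\cdot x)\operatorname{ReLU}\big(X(x)-X(x+v)\big).\tag{2}$$

It has one hidden layer with $O(M^2)$ channels, followed by ramp filters. Each first-layer filter has just two nonzero entries, $+1$ and $-1$. Thus the optimal rate is attained with very rough filters before the activation and smooth ones after it.

## 4 Summary

We determined the optimal latent jitter as a function of the receptive field of the nonlinear layers. Activations do not change its order below $\delta^{-1/4}$ pixels, and their full benefit is reached at $\delta^{-1/3}$ pixels.

The results concern noiseless binary images of one smooth convex body. They are asymptotic, and we report no experiments. At $128\times128$ pixels the two thresholds are close, so constants will matter. The lower bounds require the encoder to tolerate sub-pixel changes of shape, and we do not determine the rate for one exactly known shape. Grey-scale images, occlusion and higher dimensions are also left open.

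## A Appendix

### A.1 Pixel units

Throughout, $R=1/\delta$ is large, $Q=[-1,0]^2$ and $K=R\Omega+Q$. The image of $\Omega+z/R$ is

$$X_z=\mathbb Z^2\cap(K+z),\qquad z\in U=R\mathcal Z.$$

The boundary of $K$ consists of four translated arcs of $R\,\partial\Omega$ and four unit segments. By Blaschke's rolling theorem, every boundary point lies on a disc of radius $\rho_1R$ contained in $K$. We put $E=R\mathcal E$, $F(z)=E(X_z)$ and $G(z)=Rg(z/R)$. Errors in these units are $R$ times the original ones.

Write $e(t)=e^{2\pi it}$ and $\hat\phi(\xi)=\int\phi(y)e(-\xi\cdot y)\,dy$. For bounded $\phi$ with bounded support, let $N[\phi](z)=\sum_x\phi(x-z)-\int\phi$. This function is periodic, and Parseval's identity gives

$$\|N[\phi]\|_{L^2([0,1]^2)}^2=\sum_{\xi\in\mathbb Z^2\setminus\{0\}}|\hat\phi(\xi)|^2.\tag{3}$$

For $L\subset K$ and a unit vector $n$,

$$\sum_{x\in\mathbb Z^2\cap(L+z)}n\cdot x=|L|\,n\cdot z+\int_Ln\cdot y\,dy+(n\cdot z)N[1_L](z)+N[(n\cdot y)1_L](z).\tag{4}$$

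We use van der Corput's tests (Zygmund, 1959, §V.4), combined with integration by parts. Suppose $\psi$ has supremum and total variation $O(1)$ on an interval. Then $|\int\psi\,e(\varphi)|\lesssim1/\lambda$ if $\varphi'$ is monotone and $|\varphi'|\ge\lambda$. Also $|\int\psi\,e(\varphi)|\lesssim\lambda^{-1/2}$ if $|\varphi''|\ge\lambda$.

### A.2 Upper bounds

#### A.2.1 The case of the ramp filter

**Lemma A.1.** *The encoder (1) has jitter $O(\delta^{3/2})$ on $\mathcal K$.*

*Proof.* Let $\ell$ be $1$, $y_1/R$ or $y_2/R$. Apply the divergence theorem to $\widehat{\ell1_K}(\xi)$, once more for the term containing $\nabla\ell$. On the curved arcs, use the first test where the tangent is within $\pi/4$ of $\pm\xi$, and the second test elsewhere. Integrate directly over the unit segments. This gives

$$|\widehat{\ell1_K}(\xi)|\lesssim R^{1/2}|\xi|^{-3/2}+|\xi|^{-1}\big((1+|\xi_1|)^{-1}+(1+|\xi_2|)^{-1}\big).$$

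By (3), $\|N[\ell1_K]\|_2\lesssim R^{1/2}$. By (4), $F$ differs from $\kappa R^{-2}|K|z+\text{const}$ by $O(R^{-1/2})$ in root mean square. Since $|K|\asymp R^2$, this affine map defines a chart for suitable $\kappa$. ∎

#### A.2.2 The case of one ReLU layer

Put $r_1=\rho_1R$, so that $16M^3\le r_1$. Distinct vectors of $\mathcal P$ differ in angle by at least $M^{-2}$. Hence, for $\xi\ne0$,

$$\#\{v\in\mathcal P:|\xi\cdot v|\le T\}\lesssim1+TM/|\xi|.\tag{5}$$

Dyadic summation gives, for $p>1$ and $T\ge|\xi|/(8M)$,

$$\sum_{v\in\mathcal P,\ |\xi\cdot v|\ge T}|\xi\cdot v|^{-p}\lesssim_p T^{1-p}M/|\xi|.\tag{6}$$

**Lemma A.2.** *A fixed open cone contains $\gtrsim M^2$ vectors of $\mathcal A$ once $A$ and $M$ are large.*

*Proof.* By subadditivity of $t^{3/4}$ and (6) with $p=3/2$, $T=1$,

$$\sum_{v\in\mathcal P}\omega(v)^{3/4}\lesssim\sum_{0<|\xi|\le M}(M/|\xi|)^{7/4}\lesssim M^2.$$

So only $O(A^{-3/4}M^2)$ vectors are discarded. Primitive vectors have density $6/\pi^2$ in every cone. ∎

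Let $L_v=\{y\in K:y+v\notin K\}$. Then $\operatorname{ReLU}(X_z(x)-X_z(x+v))=1_{L_v}(x-z)$.

**Lemma A.3.** *For $v\in\mathcal A$, let $\ell_v$ be an affine function of $n_v\cdot y$ with $|\ell_v|\le1$ on $K$. Put $N_v=N[\ell_v1_{L_v}]$. Then*

$$\|N_v\|_\infty\lesssim1,\qquad\Big\|\sum_{v\in\mathcal A}N_v\Big\|_{L^2([0,1]^2)}\lesssim M.$$

*Proof.* Use coordinates $y=t\,v/|v|+u\,n_v$, and let $[a(u),b(u)]$ be the chord of $K$ at height $u$. The section of $L_v$ is an interval of length $\min(|v|,b-a)$. The inscribed discs and concavity show that $b-a<|v|$ only on two end intervals of heights, each of length at most $|v|^2/(4r_1)\le1/|v|$.

Lattice lines parallel to $v$ are $1/|v|$ apart. Outside the end intervals, each line meeting $K+z$ has exactly one lattice point in $L_v+z$. Inside them it has at most one. Up to $O(1)$, then, $N_v$ is the difference between a sum and an integral of a bounded monotone function. This proves the first bound.

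Call $(v,\xi)$ *resonant* if $|\xi\cdot v|<|\xi|/(8M)$. We claim that for nonresonant pairs with $\xi\neq0$,

$$|\widehat{\ell_v1_{L_v}}(\xi)|\lesssim(\xi\cdot v)^{-2}.\tag{7}$$

Write $\xi_t=\xi\cdot v/|v|$ and $\xi_u=\xi\cdot n_v$. Since $\xi\cdot v$ is a nonzero integer, every section of length $|v|$ integrates to zero. On each end interval, integration in $t$ leaves

$$\frac1{2\pi i\xi_t}\int\ell_v(u)\big[e(-\xi_ta(u)-\xi_uu)-e(-\xi_tb(u)-\xi_uu)\big]\,du.$$

If a chord shorter than $|v|$ meets the boundary at angle $\gamma$, the inscribed disc gives $2r_1\sin\gamma\le|v|$. Thus $|a'|,|b'|\ge r_1/|v|$ there. Nonresonance and $16M^3\le r_1$ give $|\xi_t|r_1/|v|\ge2|\xi|$. Both phase derivatives are therefore at least $|\xi_t|r_1/(2|v|)$ in modulus, and they are monotone by convexity. The first test gives the bound $|v|/(r_1\xi_t^2)\le(\xi\cdot v)^{-2}$, proving (7).

By (5), each $\xi$ is resonant with $O(1)$ vectors. The resonant terms therefore contribute $O(\sum_v\|N_v\|_2^2)=O(M^2)$ to (3).

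Let $s(\xi)$ be the sum of $(\xi\cdot v)^{-2}$ over nonresonant $v\in\mathcal A$. For $|\xi|>M$, (6) gives $s(\xi)\lesssim M^2/|\xi|^2$, and the squares sum to $O(M^2)$. For $|\xi|\le M$ it gives $s(\xi)\lesssim M/|\xi|$, so

$$\sum_{0<|\xi|\le M}s(\xi)^2\lesssim\sum_{0<|\xi|\le M}\frac M{|\xi|}s(\xi)\le\sum_{v\in\mathcal A}\omega(v)\lesssim M^2.\qquad∎$$

**Corollary A.1.** *The encoder (2) is $J$-local and has jitter $O(\delta M^{-2})$ on $\mathcal K$.*

*Proof.* Locality follows from $M\le J-1$. By (4), the affine part of $F$ has matrix $\kappa R^{-1}M^{-3}\sum_v|L_v|n_vn_v^\top$. Here $|L_v|\asymp RM$. Lemma A.2, applied near the two axes, shows that this matrix is comparable to $\kappa$ times the identity.

Each coordinate of the remainder has the form $\kappa R^{-1}M^{-3}(z_1\Sigma_1+z_2\Sigma_2+R\Sigma_3)$, where each $\Sigma_i$ is a sum as in Lemma A.3. Its root mean square is $O(M^{-2})$. ∎

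### A.3 Lower bounds

#### A.3.1 Invisible perturbations

We may assume that the encoder has jitter at most $\delta$ on $\mathcal K$. Put

$$\epsilon=R\sup_{\Omega\in\mathcal K}\operatorname{jit}(\mathcal E,\Omega)+1/R.$$

Let $U'$ be the union of the unit lattice cells in $U$, and write $\|f\|^2=R^{-2}\int_{U'}|f|^2$. Let $P$ be the orthogonal projection onto functions that are affine on each cell, and let $P^\perp=1-P$.

For every $\Omega$ some chart satisfies $\|F-G\|\le\epsilon$. Since $\|D^2G\|\le\Lambda/R$,

$$\|P^\perp F\|\lesssim\epsilon.\tag{8}$$

Let $z_*$ be the centre of $U$. Choose a smooth probability density $\eta$ supported within $R\min(1/100,1/(2\Lambda))$ of $z_*$, with $\eta\lesssim R^{-2}$ and $|\nabla\eta|\lesssim R^{-3}$. Define the *mean slope*

$$S(f)=-\int f\,\partial_1\eta,\qquad\text{so that }|S(f)|\lesssim\|f\|/R.$$

We have $|\partial_1G(z_*)|\ge1$, and $\partial_1G$ stays within $1/2$ of this vector on the support of $\eta$. Hence $|S(G)|\ge1/2$, and

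$$|S(F)|\ge1/3\quad\text{for every }\Omega\in\mathcal K.\tag{9}$$

A small change of shape leaves the image unchanged at most positions. The next lemma shows that its whole effect on the latent state is then controlled by the jitter.

**Lemma A.4.** *If $f$ is nonzero on at most $1/14$ of each cell, then $\|f\|^2\le2\|P^\perp f\|^2$.*

*Proof.* Work on one cell and with one coordinate. An affine function $p$ satisfies $\|p\|_\infty^2\le7\|p\|_2^2$. Thus

$$\|Pf\|_2^2=\langle f,Pf\rangle\le\sqrt{7/14}\,\|f\|_2\|Pf\|_2,$$

and so $\|Pf\|_2^2\le\frac12\|f\|_2^2$. ∎

From now on, $r=\frac12(\rho_1+\rho_2)R$ and $K_0=\{|y|\le r\}+Q$.

#### A.3.2 The case of arbitrary encoders

**Lemma A.5.** *Every encoder has $\epsilon\gtrsim R^{-2/3}$.*

*Proof.* We combine Lemma A.4 with a product-space expansion (Efron and Stein, 1981) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

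Let $m=\lceil R^{2/3}\rceil$ and $t=cR^{-1/3}$. Take a smooth partition of unity $\chi_1,\dots,\chi_m$ on the circle, with supports of length $4\pi/m$, bounded overlap and $\|\chi_i\|_{C^2}\lesssim m^2$. For $s\in[-1,1]^m$, let $R\Omega_s$ have support function

$$r+t\sum_is_i\chi_i(\theta)\cos\theta.$$

Since $tm^2\lesssim cR$, we have $\Omega_s\in\mathcal K$ for small $c$. Write $K_s$ and $F_s$ for the corresponding $K$ and $F$.

Suppose $s$ and $s'$ differ only in coordinate $i$. A point of $K_s\triangle K_{s'}$ lies within $t$ of $K_0$. It also lies within $t$ of a supporting line of $K_0$ whose normal is in $\operatorname{supp}\chi_i$. It is therefore within $t$ of $\partial K_0$, and within $O(R/m+\sqrt{Rt})=O(R^{1/3})$ of a point depending only on $i$.

All these symmetric differences thus lie in one set of area $O(c)$, which we make at most $1/14$. Outside $1/14$ of each cell, the translate of this set by $z$ contains no lattice point, and $F_s(z)$ does not depend on $s_i$.

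Let the $s_i$ be independent with density $\cos^2(\pi s_i/2)$. Expand $F_s(z)$ in an orthonormal product basis whose one-dimensional factors include the constant function. Every coefficient other than $\bar F=\mathbb EF_s$ satisfies the hypothesis of Lemma A.4. By (8),

$$\mathbb E\|F_s-\bar F\|^2\le2\,\mathbb E\|P^\perp F_s\|^2\lesssim\epsilon^2.$$

With (9), this gives $|S(\bar F)|\ge1/4$. It also gives $\mathbb E|\Phi-\mathbb E\Phi|^2\lesssim\epsilon^2$ for $\Phi(s)=\int\eta F_s$.

Adding $\lambda$ to every $s_i$ translates the body by $(\lambda t,0)$. So the derivative of $\Phi$ along $(1,\dots,1)$ is $tS(F_s)$. Integrating by parts along that direction,

$$\frac t4\le t|S(\bar F)|=\Big|\mathbb E\Big[(\Phi-\mathbb E\Phi)\sum_i\pi\tan\frac{\pi s_i}2\Big]\Big|\lesssim\epsilon\sqrt m.\qquad∎$$

#### A.3.3 The case of local encoders

**Lemma A.6.** *There is $c_0>0$ such that every $J$-local encoder with $J^3\le c_0R$ has $\epsilon\gtrsim(\sqrt R+J^2)^{-1}$.*

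*Proof.* We bound the response of $E$ to a dent in each lattice direction, and then show that these responses control the mean slope.

Below, $w$ denotes a nonzero integer vector with $|w|_\infty\le J$. By locality, the change in $E$ caused by switching on a set of pixels depends only on that set and on the states of the pixels $x+w$ with $x$ in the set. Changes made more than $2J$ apart add.

**Step 1: caps and chords.** Let $\mathcal V$ be the set of primitive $k$ with $|k|_\infty\le J$. Their arguments $\theta_k$ divide the circle into open *sectors*. For $k\in\mathcal V$, let $v$ be $k$ rotated counterclockwise by $\pi/2$, and put

$$\alpha_k=(R|k|)^{-1/2},\qquad t_k=c_1/|k|,\qquad\nu_k=\big\lfloor\sqrt{rt_k}/(5|k|)\big\rfloor.$$

We first choose $c_1$ small, and then $c_0$ small in terms of $c_1$. This ensures

$$\nu_k\asymp(R/|k|^3)^{1/2},\qquad(\nu_k-1)|k|\ge3J,\qquad\alpha_k\le\frac1{4|k||k'|}\quad(k'\in\mathcal V).$$

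Let $H_k$ be the cap of $K_0$ whose boundary arc has normals in $I_k=[\theta_k-\alpha_k,\theta_k+\alpha_k]$. Its depth $r(1-\cos\alpha_k)$ lies between $t_k$ and $1/(32|k|)$. So $H_k+z$ meets at most one lattice line parallel to $v$, and it meets one for at most $1/32$ of each cell.

Distinct $k,k'$ differ in angle by at least $1/(|k||k'|)$, so the intervals $I_k$ are at least $1/(4J^2)$ apart. Since $R/J^2\ge J/c_0$, the caps are more than $2J$ apart. For the same reason, a boundary point within $2J$ of $H_k$ has its normal at $\theta_k$ or in an adjacent sector.

The chord of $H_k$ at depth $u$ has length $2\sqrt{2ru-u^2}$, plus $1$ if $k$ lies on an axis. All lengths from $(\nu_k-1)|k|$ to $(4\nu_k+1)|k|$ occur at depths in $(0,t_k)$. Call these chords *admissible*.

Call $p\in\partial K_0$ *regular* if its outer normal $n$ makes an angle at least $\arcsin(J/r)$ with every $k\in\mathcal V$. Then $|n\cdot w|\ge|w|J/r>|w|^2/(2r)$. The inscribed disc of radius $r$ and the supporting line give

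$$p+w\in\operatorname{int}K_0\ \text{ if }n\cdot w<0,\qquad p+w\notin K_0\ \text{ otherwise}.\tag{10}$$

The endpoints of admissible chords are regular, because these chords have length at least $3J$. In a sector adjacent to $k$, $n\cdot w$ has the sign of $k\cdot w$ whenever $k\cdot w\ne0$. Convexity therefore gives

$$p+w\in\operatorname{int}K_0\quad\text{if $p$ lies on an admissible chord of $H_k$ and }k\cdot w<0.\tag{11}$$

**Step 2: dents.** Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1=\chi(0)$. For $\sigma\in\{0,1\}^{\mathcal V}$, let $R\Omega_\sigma$ have support function

$$r-\sum_k\sigma_kt_k\,\chi\big((\theta-\theta_k)/\alpha_k\big).$$

Since $t_k/\alpha_k^2=c_1R$, we have $\Omega_\sigma\in\mathcal K$. The $k$-th dent removes a subset of $H_k$ that does not depend on the other dents and contains all points of depth less than $t_k$.

By locality, $F_\sigma=F_0-\sum_k\sigma_k\Delta_k$, where $\Delta_k$ vanishes unless $H_k+z$ contains a lattice point. Average (8) over uniformly random $\sigma$ and apply Lemma A.4. With Cauchy–Schwarz, this gives

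$$\sum_k\|\Delta_k\|^2\le8\,\mathbb E\|P^\perp F_\sigma\|^2\lesssim\epsilon^2,\qquad\sum_k|k|\,\|\Delta_k\|\lesssim J^2\epsilon.\tag{12}$$

**Step 3: runs.** Fix $k$ and write $\nu=\nu_k$. Let $\tau_j(x)$ be the change in $E$ when the *run* $\{x,x+v,\dots,x+(j-1)v\}$ is added to the half-plane $\{y:k\cdot y<k\cdot x\}$. Put

$$D=\{x\in\mathbb Z^2:|x-z_*|\le R/8\},\qquad\|f\|_*^2=R^{-2}\sum_{x\in D}|f(x)|^2.$$

For $x\in D$ and $\nu\le j\le4\nu$, consider the set of $z$ for which $\mathbb Z^2\cap(H_k+z)$ is exactly this run. These sets are disjoint and lie in $U'$. On each of them the run lies on an admissible chord, so (11) gives $\Delta_k(z)=\tau_j(x)$.

The depths with chord length between $(j-\frac12)|k|$ and $(j+\frac12)|k|$ form an interval of length $\gtrsim\nu|k|^2/R$. At each such depth, the tangential offsets giving the run form an interval of length at least $|k|/2$. Each set therefore has area $\gtrsim\nu|k|^3/R\asymp1/\nu$. Hence

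$$\sum_{j=\nu}^{4\nu}\|\tau_j\|_*^2\lesssim\nu\|\Delta_k\|^2.$$

By averaging, we can fix $j=j_k\in[\nu,2\nu]$ with

$$\|\tau_j\|_*+\|\tau_{j+1}\|_*+\|\tau_{2j}\|_*\lesssim\|\Delta_k\|.\tag{13}$$

**Step 4: single pixels.** For a sector $\Sigma$, let $B_\Sigma(x)$ be the change in $E$ when $x$ is added to $\{y:n\cdot y<n\cdot x\}$. By locality, it is the same for all $n\in\Sigma$. For $p\in K_0$, put $\beta_\Sigma(p)=\sum_xB_\Sigma(x)\eta(x-p)$. We claim that

$$|\beta_\Sigma(p)|\lesssim\epsilon\,(R^{-1/2}+J^2/R).\tag{14}$$

All pixels used below lie within $O(\sqrt R)$ of $K_0+\operatorname{supp}\eta$, and hence in $D$. We repeatedly use $R^{-2}\sum_D|f|\lesssim\|f\|_*$.

Let $B^-,\beta^-$ and $B^+,\beta^+$ belong to the sectors just before and just after $k$. Extending a run of length $i\ge\nu$ at either end gives

$$\tau_{i+1}(x)=\tau_i(x)+B^+(x+iv)=\tau_i(x+v)+B^-(x).\tag{15}$$

In particular, $\tau_i(x+v)-\tau_i(x)=B^+(x+iv)-B^-(x)$. Define

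$$a(x)=\tau_j(x-jv)+\tau_j(x)-\tau_{2j}(x-jv).$$

Applying the last identity to these three terms yields

$$B^+(x)-B^-(x)=a(x+v)-a(x).$$

Summation by parts and (13) now give

$$|\beta^+(p)-\beta^-(p)|\lesssim|k|\,\|\Delta_k\|/R.\tag{16}$$

It remains to bound $\beta$ in one sector. Take $k=(1,0)$, so that $j\asymp\sqrt R$. By (15),

$$B^+(x)=(\tau_{j+1}-\tau_j)(x-jv),\qquad\sum_{i=0}^{j-1}B^+(x+iv)=(\tau_{2j}-\tau_j)(x-jv).$$

Sum the second identity against $\eta(x-p)$. The right side is $O(\epsilon)$. By the first identity and the bound on $\nabla\eta$, the left side is $j\beta^+(p)+O(j^2\epsilon/R)$. Thus $|\beta^+(p)|\lesssim\epsilon R^{-1/2}$. Summing (16) around the circle and using (12) proves (14).

**Step 5: the mean slope.** For each $k$, cut $K_0$ along the admissible chord of length $j_k|k|$ and discard the outer piece. Call the remaining convex body $\tilde K$, and put $\tilde F(z)=E(\mathbb Z^2\cap(\tilde K+z))$.

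If the $k$-th cut removes any pixel, it removes the same pixels as the $k$-th dent. So $F_0-\tilde F$ is a sum of terms bounded pointwise by $|\Delta_k|$, and

$$|S(F_0)-S(\tilde F)|\lesssim J^2\epsilon/R.$$

The boundary of $\tilde K$ consists of these facets and of circular arcs of regular points. Statement (10) holds for $\tilde K$ at interior points of the arcs. Indeed, if $p+w$ lay in the closed piece cut off in direction $k'$, then $k'\cdot w>0$ and $n$ would lie in a sector adjacent to $k'$. This would force $n\cdot w>0$. The same argument at the endpoints of the facets, followed by convexity, shows that (11) holds for $\tilde K$ on the facets.

The function $\tilde F$ is piecewise constant, so $S(\tilde F)$ is the integral of $\eta$ against its jumps, weighted by the first component of the normal. Apart from finitely many points, the jumps are of two kinds.

*A pixel $x$ crosses a circular arc at $p=x-z$.* By (10), the jump is $B_{\Sigma(p)}(x)$, where $\Sigma(p)$ contains the normal at $p$. The total contribution is $\int\beta_{\Sigma(p)}(p)\,n_1(p)\,ds(p)$, taken over arcs of total length $O(R)$. By (14) it is $O(\epsilon(\sqrt R+J^2))$.

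*A run of $j_k$ pixels crosses the facet with normal $k$.* By (11), the jump is $\tau_{j_k}(x)$, where $x$ starts the run. For each $x$, this happens on a segment of positions of length $|k|$. Simultaneous jumps at opposite facets add by locality. By (13) and (12), the total contribution is $O(\sum_k|k|\,\|\Delta_k\|)=O(J^2\epsilon)$.

Combining these bounds with (9) gives

$$\tfrac13\le|S(F_0)|\lesssim\epsilon(\sqrt R+J^2).\qquad∎$$

### A.4 Proof of Theorem 3.1

Lemma A.1 gives the upper bound for $J\le\delta^{-1/4}$. Corollary A.1 gives it for larger $J$, since $M\asymp\min(J,\delta^{-1/3})$.

For the lower bound, use Lemma A.6 when $J^3\le c_0R$ and Lemma A.5 otherwise. Together they give

$$\epsilon\gtrsim\frac1{\sqrt R+\min(J,R^{1/3})^2}.$$

The term $1/R$ in the definition of $\epsilon$ is negligible in comparison, and multiplying by $\delta$ gives the stated rates. Every perturbation used has size less than one pixel. ∎

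### A.5 Proof of Theorem 3.2

For a unit vector $n$, let $u_+$ and $u_-$ be the largest and smallest values of $n\cdot p$ on $\Omega_y+z$. Put

$$\Gamma_n(z,y)=\Big(u_+-u_-,\ \tfrac12(u_+^2-u_-^2)\Big).$$

This pair determines the support value $u_+$ smoothly. By identifiability and compactness, finitely many directions $n^1,\dots,n^m$ make $\Gamma=(\Gamma_{n^i})_i$ an injective immersion. Every map sufficiently $C^1$-close to $\Gamma$ is then bi-Lipschitz with uniform constants.

Take a narrow fixed cone around each $n^i$, and let $\mathcal A_i$ consist of the $v\in\mathcal A$ that have a unit normal $n_v$ in that cone. By Lemma A.2, $\#\mathcal A_i\asymp M^2$ for large $A$. For $q\in\{0,1\}$, use the latent coordinate

$$\frac1{\#\mathcal A_i}\sum_{v\in\mathcal A_i}\frac\delta{|v|}\sum_x(\delta\,n_v\cdot x)^q\operatorname{ReLU}\big(X(x)-X(x+v)\big).$$

Define $g$ by replacing each lattice sum by the integral over $L_v+Rz$. By (4) and Lemma A.3, the error is $O(\delta/M)$ pointwise and $O(\delta M^{-2})$ in $L^2(\mathcal Z)$, uniformly in $y$.

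It remains to check that $g$ is smooth and close to $\Gamma$. Let $u_\pm(\lambda)$ be the heights of the two chords of $\Omega_y+z+\delta Q$ that are parallel to $v$ and have length $\lambda$. The contribution of $v$ to the average defining $g$ is

$$\frac1{\delta|v|}\int u^q\min\{\delta|v|,\text{chord length at }u\}\,du=\int_0^1\frac{u_+(s\delta|v|)^{q+1}-u_-(s\delta|v|)^{q+1}}{q+1}\,ds.$$

The normals at the ends of these chords are within $O(\delta M)$ of $\pm n_v$. The vector $n_v$ makes an angle at least $1/M\gg\delta M$ with the axes. So adding $\delta Q$ changes the heights only by constants of size $O(\delta)$.

Without $\delta Q$, write the boundary near an extreme point as the graph of a function $\psi$ with $\psi'(0)=0$ and $\psi''(0)\ne0$. The chord over $[t,t+\lambda]$ is determined by $\int_0^1\psi'(t+s\lambda)\,ds=0$. By the implicit function theorem, its height is smooth in $(z,y,n,\lambda)$ up to $\lambda=0$, where it equals $u_\pm$.

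Hence $g$ is bounded in $C^2$. It is as $C^1$-close to $\Gamma$ as required once the cones are narrow and $\delta$ is small. Multiplying the encoder and $g$ by a constant ensures that $g$ does not decrease distances.

Finally, the latent states at any two states differ by at most $C$ times their distance plus $C\delta$. This implies $\delta$-continuity. ∎
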